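\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\begin{center}
{\large\bf Accuracy limits for the S-distribution with $k$ power-law terms,
approximation of classical distributions and short quantile series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Summary}\end{center}

A flexible family of distributions is useful in data modeling only if it can stand in for the classical models that it replaces. The S-distribution, whose density is a difference of two powers of the cumulative, does this well in numerical fits. The obvious way to do better is to allow $k$ powers, and we determine how much can be gained. For the normal and lognormal distributions, the gamma and Weibull distributions other than the exponential, and Student's $t$ with more than one degree of freedom, among others, the smallest possible error is $\exp(-\pi\sqrt{2k}+O(\log k))$. This holds in both the Kolmogorov and the total variation distances, with arbitrary real coefficients and exponents. It follows from a theorem on unimodal analytic densities whose tails satisfy an analytic regularity condition and whose right tail is singular. The barrier is due to the one-sided form of the model: under the same regularity condition, admitting powers of the survival function as well reduces the error to at most $\exp(-ck/\log k)$. Finally, we show that the best replacement of the quantile series of Hern\'andez-Bermejo and Sorribas by $k$ powers also has error $\exp(-\pi\sqrt{2k}+O(\log k))$ on the probability scale.

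\section{Introduction}

When one general family is used in place of a list of classical distributions, an approximation error is added to the sampling error. This error does not decrease as data accumulate. It is therefore important to know how fast it can be reduced by enlarging the family.

The S-distribution ({\sc Savageau}, 1982; {\sc Voit}, 1992) is the family whose cumulative $F$ satisfies
\begin{equation}\label{sd}
\frac{dF}{dX}=\alpha(F^g-F^h),\qquad \alpha>0,\quad h>g .
\end{equation}
{\sc Hern\'andez-Bermejo} and {\sc Sorribas} (2001) solved this equation for the quantiles. With $\lambda=1-g$ and $\gamma=h-g$, their solution is
\begin{equation}\label{series}
X(u)=\text{constant}+\frac1\alpha\sum_{n=0}^\infty\frac{u^{\lambda+n\gamma}}{\lambda+n\gamma},\qquad 0<u<1,
\end{equation}
where a term with exponent zero is replaced by $\log u$. They expressed the series through Lerch's transcendent and applied it to simulation and fitting.

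Such applications rest on the observation that (\ref{sd}) is close to the normal, $\chi^2$, Weibull, $t$, $F$ and other distributions for suitable parameters ({\sc Voit}, 1992). Minimum distance fitting was developed by {\sc Aksenov} and {\sc Savageau} (2001), and {\sc Mui\~no} et al.\ (2006) gained flexibility with a further shape parameter. To our knowledge, no rate of approximation has been proved for power-law extensions of the model.

We call a distribution a {\em $k$-term S-distribution} if its quantile function has derivative $1/\hat J(u)$, that is, $d\hat F/dX=\hat J(\hat F)$, where
\begin{equation}\label{kterm}
\hat J(u)=\sum_{i=1}^k\alpha_iu^{g_i}>0\quad(0<u<1),\qquad\sum_{i=1}^k\alpha_i=0 .
\end{equation}
The coefficients, exponents and location are otherwise arbitrary real numbers. The case $k=2$ is (\ref{sd}).

In this paper we show that, for a class of distributions containing the usual classical ones apart from exceptional parameter values, the least number of terms giving error $\varepsilon$ is asymptotic to $\log^2(1/\varepsilon)/(2\pi^2)$. The constant is the same for bounded, light and heavy tails. We then show that $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ terms suffice for the same distributions if powers of $1-u$ are admitted. We also find how far (\ref{series}) can be shortened.

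The substitution $u=e^{-t}$ turns (\ref{kterm}) into an exponential sum, and the closest mathematical work concerns such sums. {\sc Braess} and {\sc Hackbusch} (2005, 2009) obtained root-exponential upper bounds for powers of $t$ on $[1,\infty)$ and conjectured the constant $\pi\sqrt2$ for $1/t$. The sharp rate for $t^{-\beta}$ is established in the preprint {\em Sharp Gaussian approximation on the line} (2026), through a lower bound for Laplace transforms of positive measures. We claim no novelty for that rate. Lemmas \ref{lower} and \ref{upper} are weighted versions of such estimates. They use the products of {\sc Newman} (1964) and {\sc Ganelius} (1976), the zero count of {\sc Kammler} (1976), and the interpolation argument of Braess and Hackbusch.

Those results do not settle the problem for distributions. Closeness of two cumulatives gives no pointwise control of their densities, so the lower bound has to hold on whole intervals. The function to be approximated is known only implicitly, carries logarithmic factors, and is in general not completely monotone. It also has a second singularity, at the left tail, whose cost must be shown to be of lower order.

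\section{Best approximation by $k$-term S-distributions}

Let $F$ have a density $f$ that is positive and real-analytic on an open interval and zero outside it. Let $X(u)$ be its quantile function and $J(u)=f(X(u))$ its density-quantile function ({\sc Parzen}, 1979). The two tails are described by
\[
\ell_-(y)=J(e^{-y}),\qquad \ell_+(y)=J(1-e^{-y}),\qquad \omega_\pm=-\ell_\pm'/\ell_\pm .
\]
We say that $F$ is {\em regular} if $f$ is unimodal (possibly monotone) and each of $\omega_\pm$ extends analytically to a half-plane $\Re y>T$ and has a finite limit as $\Re y\to\infty$, uniformly in $\Im y$. Let $\beta$ be the limit of $\omega_+$. The right tail is {\em singular} if one of the following holds:

\medskip
\noindent{\bf i)} $\beta$ is not a nonnegative integer. We then put $\kappa=0$.

\medskip
\noindent{\bf ii)} $\beta$ is a nonnegative integer and, for some $\kappa>0$, $y^\kappa(\omega_+(y)-\beta)$ has a finite nonzero limit as $y\to\infty$ in $|\arg y|\le\pi/4$.

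\medskip
These conditions are checked for the classical distributions in Section 3.1. Let $K_k(F)$ be the infimum of $\sup_x|F(x)-\hat F(x)|$ over all $k$-term S-distributions $\hat F$. Let $T_k(F)$ be the corresponding infimum of the total variation distance. We write
\[
q_k=e^{-\pi\sqrt{2k}} .
\]
Throughout, $k$ is large. The letters $c,C$ denote positive constants that may depend on the target, but not on $k$ or on the approximant.

\begin{theorem}[singular case]\label{main}
If $F$ is regular and its right tail is singular, then
\[
k^{-C}q_k\le K_k(F)\le T_k(F)\le k^Cq_k .
\]
The lower bound holds even without the constraint $\sum\alpha_i=0$.
\end{theorem}

\begin{theorem}[analytic case]\label{analytic}
If $F$ is regular and $J$ extends analytically to a neighborhood of $u=1$, then $T_k(F)\le\exp(-ck/\log k)$.
\end{theorem}

Regularity implies the condition of {\sc Cs\"org\H{o}} and {\sc R\'ev\'esz} (1978),
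\begin{equation}\label{CR}
u(1-u)|J'(u)|\le CJ(u).
\end{equation}
Hence $J(u)\ge c\,(u(1-u))^C$, and
\begin{equation}\label{comp}
J(v)\asymp J(u)\quad\text{if }|v-u|\le\tfrac12\min(u,1-u),
\end{equation}
where $\asymp$ means equality up to bounded factors. Regularity also gives $|\ell_\pm(y)|\le Ce^{C|y|}$ in a half-plane.

\subsection{Three estimates for exponential sums}

A {\em $k$-term sum} is a function $\sum_{i=1}^kc_ie^{-s_it}$ with real $c_i,s_i$. If $P$ is a polynomial of degree less than $n$, divided differences in $s$ show that $P(t)e^{-st}$ is a limit of $n$-term sums, uniformly on compact sets. In upper bounds on compact intervals we therefore count it as $n$ terms.

A {\em weight} is a function $W$ that is analytic and zero-free in $|\arg z|<3\pi/4$, positive on $(0,\infty)$, and has $zW'/W$ bounded. Integration of $W'/W$ and Cauchy's estimates give, for $\Re z>0$ and $x\ge y>0$,
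\[
|W(z)|\asymp W(|z|),\qquad |z^rW^{(r)}(z)|\le C_rW(|z|),\qquad
(y/x)^C\le \frac{W(x)}{W(y)}\le(x/y)^C .
\]
We shall also use the products
\[
B(z)=\prod_{i=1}^N\frac{z-a_i}{z+a_i},
\]
and the identity
\begin{equation}\label{newman}
\int_0^\infty\log\left|\frac{t+a}{t-a}\right|\frac{dt}t=\frac{\pi^2}2\qquad(a>0).
\end{equation}

\subsubsection{A lower bound on a whole interval}

\begin{lemma}\label{lower}
Let $W$ be a weight and $s_0>0$. Suppose that, for small $t>0$,
\[
\psi(t)=\pm\int_{s_0}^\infty e^{-st}\rho(s)\,ds+R(t),\qquad \rho(s)\asymp W(1/s)/s,
\]
with $R$ analytic at $0$. Then for every $k$-term sum $E$ there is an interval $I=[(1-\eta)\tau,\tau]$, with $\eta\asymp k^{-2}$ and $cq_k\le\tau\le1/2$, such that
\[
|\psi(t)-E(t)|\ge k^{-C}q_k\,W(t)/t\qquad\text{for all }t\in I .
\]
\end{lemma}

\begin{proof}
We construct an oscillating perturbation too small to change the sign of the Laplace density, and then count zeros. Let $N$ be the least integer with $N>2k+n$, where $n=\lceil6\sqrt N\rceil$. Then $N=2k+O(\sqrt k)$, so $e^{-\pi\sqrt N}\ge cq_k$.

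{\em An equioscillating product.} For $0=a_0\le a_1\le\dots\le a_N\le a_{N+1}=1$, let $M_i$ be the maximum of $t|B(t)|$ on the gap $[a_i,a_{i+1}]$, the value at $t=0$ being $0$. Each $M_i$ is continuous on the simplex of gap lengths and vanishes exactly when its gap has length zero. The Knaster--Kuratowski--Mazurkiewicz lemma, applied to the closed sets $\{M_i=\max_jM_j\}$, gives nodes for which all $M_i$ equal one number $\Lambda>0$. Since $|B|\le1$ on $(0,\infty)$, (\ref{newman}) gives
\[
\frac{N\pi^2}2\ge\int_\Lambda^1\log\frac1{|B(t)|}\frac{dt}t
\ge\int_\Lambda^1\log\frac t\Lambda\,\frac{dt}t=\frac{\log^2\Lambda}2 .
\]
Thus $\Lambda\ge e^{-\pi\sqrt N}$. Choose $t_i$ in the $i$th gap with $t_i|B(t_i)|=\Lambda$. Then $t_i\ge\Lambda$, and the signs of $B(t_0),\dots,B(t_N)$ alternate.

The denominator of $tB(t)$ is increasing, so its numerator attains its maximum modulus on $[0,t_i]$ at $t_i$. Markov's inequality for this polynomial of degree $N+1$ gives
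\begin{equation}\label{plateau}
t|B(t)|\ge\Lambda/2\quad\text{on }[(1-\eta)t_i,t_i],\qquad\eta=\frac1{4(N+1)^2}.
\end{equation}

{\em The perturbation.} Fix an integer $p$ with $|tW'(t)/W(t)|\le p-2$ for $t>0$. Extend $\rho$ to $(0,s_0)$ by $W(1/s)/s$. As $\int_0^{s_0}e^{-st}s^p\rho(s)\,ds$ is entire, we can write $\psi=\psi_0+R_0$, where
\[
\psi_0^{(p)}(t)=\pm\int_0^\infty e^{-st}s^p\rho(s)\,ds
\]
and $R_0$ is analytic on a disc $|t|\le2\delta$, with $\delta\le1/2$ small and fixed. Put
\[
G(z)=c_0N^{-p}W(z)B(z/\delta).
\]
For $\Re z>0$, each factor $b$ of $B$ satisfies $|b|\le1$ and $|z^rb^{(r)}|\le2\,r!$. Leibniz's rule gives $|z^rB^{(r)}|\le C_rN^r$. On the line $\Re z=\sigma>0$ we therefore have
\[
|G^{(p)}(z)|\le Cc_0W(|z|)|z|^{-p}\le Cc_0W(\sigma)\sigma^{2-p}|z|^{-2}.
\]
Thus $G^{(p)}$ is the Laplace transform of
$\chi(s)=(2\pi i)^{-1}\int_{\Re z=\sigma}e^{sz}G^{(p)}(z)\,dz$, which does not depend on $\sigma$. Taking $\sigma=1/s$ gives $|\chi(s)|\le Cc_0s^{p-1}W(1/s)$. We fix $c_0$, independently of $N$, so that $|\chi(s)|\le s^p\rho(s)/2$.

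{\em Counting zeros.} On $I_i=[(1-\eta)\delta t_i,\delta t_i]$, (\ref{plateau}) gives $|G(t)|\ge cN^{-p}\Lambda W(t)/t$. Let $P$ be the Taylor polynomial of $R_0$ of degree $n-1$. On $(0,\delta]$,
\[
|R_0-P|\le C(t/2\delta)^n\le Ce^{-4\sqrt N}t^p\le Ce^{-4\sqrt N}W(t)/t ,
\]
so $|R_0-P|\le|G|/2$ on every $I_i$.

Suppose that each $I_i$ contains a point where $|\psi-E|<|G|/2$. At these $N+1$ points $H=\psi_0+P-E+G$ has the sign of $G$, so $H$ has at least $N$ zeros. Let $s_1,\dots,s_k$ be the exponents of $E$ and $\partial=d/dt$. The operator $\partial^n\prod_i(\partial+s_i)^2$ annihilates $P$ and $E$, and sends $H$ to
\[
\pm\int_0^\infty e^{-st}s^{n-p}\prod_{i=1}^k(s_i-s)^2\,\bigl(s^p\rho(s)\pm\chi(s)\bigr)\,ds .
\]
This function never vanishes. By Rolle's theorem each first-order factor removes at most one zero, so $N\le2k+n$, a contradiction. Hence $|\psi-E|\ge|G|/2$ throughout some $I_i$.
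\end{proof}

\subsubsection{An upper bound for positive Laplace transforms}

\begin{lemma}\label{upper}
Let $V$ be a weight that is nonincreasing on $(0,\infty)$. Let $\mu$ be a positive measure on $[s_0,\infty)$, $s_0>0$, with $\mu([s_0,s])\le CV(1/s)$, and let $\varphi(t)=\int e^{-st}d\mu(s)$. There is a $k$-term sum $E$, with nonnegative coefficients and exponents $s_i\ge s_0$, such that
\[
|\varphi(t)-E(t)|\le k^Cq_k\,t^{-1}V(t)e^{-s_0t/4}\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Put $N=2k-3$, $\theta=N^2e^{-\pi\sqrt N}$ and $a_i=\theta e^{\pi\sqrt i}$ for $1\le i\le N$. We first show that
\begin{equation}\label{Bsmall}
|B(t)|\le CN^2\theta/t\qquad(0<t\le N).
\end{equation}
This is clear for $t\le\theta$. Otherwise $x=\log(t/\theta)$ lies in $[0,\pi\sqrt N-\log N]$. Let $Q(y)=\min\{\log\coth(|y|/2),\log N\}$. This function is even and has total variation $2\log N$. By (\ref{newman}), its integral is $\pi^2/2-O(1/N)$. The counting function of the points $\pi\sqrt i$, $i\ge1$, is within $1$ of $y_+^2/\pi^2$. Integration by parts and $y_+\ge y$ give
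\[
\sum_{i\ge1}Q(x-\pi\sqrt i)\ge\frac2{\pi^2}\int Q(x-y)\,y\,dy-2\log N\ge x-2\log N-C .
\]
The terms with $i>N$ contribute at most $CN^{-1}\sum_{i>N}e^{-\pi(\sqrt i-\sqrt N)}\le C$. The others sum to at most $-\log|B(t)|$. This proves (\ref{Bsmall}).

Integration by parts and the bound on $\mu$ give $\int e^{-st/4}d\mu(s)\le CV(t)$. Hence
\begin{equation}\label{phib}
\varphi(t)+t|\varphi'(t)|\le CV(t)e^{-s_0t/2}.
\end{equation}
Let $\varphi_*$ be the transform of $\mu$ restricted to $[s_0,1/\theta]$. Then $0\le\varphi-\varphi_*\le\theta|\varphi'|$, which is within the required bound.

We use the following classical fact ({\sc Karlin} and {\sc Studden}, 1966, Chapter II). Given a finite positive measure on a compact interval and a Chebyshev system of $N+1$ continuous functions, some positive measure on that interval with at most $(N+3)/2$ atoms has the same $N+1$ integrals. Applied to $1,e^{-a_1s},\dots,e^{-a_Ns}$, it gives a $k$-term sum $E$ of the required form that agrees with $\varphi_*$ at $0,a_1,\dots,a_N$.

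The function $E$ is nonincreasing, $E(0)\le CV(\theta)$, $a_1=e^\pi\theta$, and $a_{i+1}/a_i\le e^\pi$. So (\ref{phib}) gives $E(t)\le CV(t)$ for $t\le1$. For $t\ge1$ we have $E(t)\le E(1)e^{-s_0(t-1)}$. Thus $E(t)\le CV(t)e^{-s_0t/2}$ for all $t>0$.

By positivity, $|\varphi_*(z)-E(z)|\le(\varphi+E)(\Re z)$. The function
\[
\frac{e^{s_0z/2}\,(\varphi_*(z)-E(z))}{V(z)B(z)}
\]
is therefore analytic and bounded in the sector $\Re z\ge|z|/N$, $z\neq0$. On the boundary rays $|B|\ge((N-1)/(N+1))^{N/2}\ge1/3$, so the function is at most $N^C$ in modulus there. By the Phragm\'en--Lindel\"of principle the same bound holds on the positive axis. For $t\le N$ we conclude by (\ref{Bsmall}). For $t>N$ we use $|B|\le1$ and $e^{-s_0t/4}\le C\theta/t$.
\end{proof}

\subsubsection{Functions with no singularity at $t=0$}

Call a real function $R$ on $[0,\infty)$ {\em tame} if it extends analytically to a neighborhood of $[0,\infty)$ and to a half-plane $\Re t\ge T>0$, where $|R(t)|\le Ce^{C|t|}$. The next lemma shows that the left tail needs far fewer terms than the right one.

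\begin{lemma}\label{tame}
If $R$ is tame and $L$ is large, some sum with $O(L\log L)$ terms is within $e^{-L}$ of $R$ on $[0,L]$.
\end{lemma}

\begin{proof}
Apply Cauchy's formula on the half-disc $\Re z\ge T$, $|z-T|\le4L$. Let $R_1$ be the contribution of the semicircle. The contribution of the diameter is $\int_0^\infty e^{-st}m(s)\,ds$, where
\[
m(s)=\frac1{2\pi i}\int_{T-4iL}^{T+4iL}R(z)e^{sz}dz,\qquad|m(s)|\le e^{C_1L+Ts}.
\]
Put $S=(C_1+2)L$, $R_2(t)=\int_0^Se^{-st}m(s)\,ds$ and $R_3=R-R_1-R_2$. We approximate each part within $O(e^{-2L})$.

The function $R_1$ is analytic and of size $e^{O(L)}$ on $|t-T|\le3L$. A Taylor polynomial of degree $O(L)$ suffices for it.

For $R_2$, cut $[0,S]$ at the points $2^i/L$, $i\ge0$, into $O(\log L)$ blocks. If $s$ lies in a block with right endpoint $\sigma$ and $0\le t\le L$, then
\[
0\le e^{-st}-e^{-\sigma t}\sum_{r<n}\frac{((\sigma-s)t)^r}{r!}\le2^{-n}e^{(\sigma-2s)t}\le2^{-n}e .
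\]
Thus $n=O(L)$ terms per block suffice.

Inside the half-disc, $|R_3(t)|\le e^{-2L}$ when $\Re t\ge T+1$. Also, $R_3$ is analytic and of size $e^{O(L)}$ on a fixed rectangle $-d\le\Re z\le T+3$, $|\Im z|\le d$, with $0<d<1$. Let $\Gamma$ run counterclockwise along its boundary from $T+2+id$ to $T+2-id$, and set
\[
R_4(u)=\frac1{2\pi i}\int_\Gamma R_3(z)\frac u{u-e^{-z}}\,dz .
\]
This function is analytic and of size $e^{O(L)}$ on a fixed neighborhood of $[0,1]$. By Bernstein's theorem, a polynomial in $u=e^{-t}$ of degree $O(L)$ approximates it within $e^{-2L}$.

It remains to see that $R_3(t)-R_4(e^{-t})=O(e^{-2L})$ on $[0,L]$. Close $\Gamma$ by two segments, meeting at $T+3$ if $t\le T+2$ and at $T+1$ otherwise. On these segments the kernel is bounded and $|R_3|\le e^{-2L}$. In the first case the closed integral equals $R_3(t)$. In the second it equals $0$, and $|R_3(t)|\le e^{-2L}$.
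\end{proof}

\subsection{From the density-quantile function to the distribution}

\begin{lemma}\label{transfer}
Let $F$ be regular and $\varepsilon$ small. Suppose that a linear combination $\tilde J$ of $n$ powers of $u$ satisfies
\begin{equation}\label{rel}
\left|\frac{\tilde J(u)}{J(u)}-1\right|\le\frac\varepsilon{u(1-u)}\qquad(4\varepsilon\le u\le1-4\varepsilon).
\end{equation}
Then $T_{n+3}(F)\le C\varepsilon\log^2(1/\varepsilon)$.
\end{lemma}

\begin{proof}
We first enforce (\ref{kterm}). The function $\tilde J$ is positive on a neighborhood of $[4\varepsilon,1-4\varepsilon]$. For large $M$,
\[
J_1(u)=\tilde J(u)+(4\varepsilon/u)^M+\bigl(u/(1-4\varepsilon)\bigr)^M
\]
is therefore positive on $(0,1]$. The ratio $uJ_1'/J_1$ has a finite limit at $0$ and so is bounded. If $M'$ exceeds its supremum, $\hat J(u)=J_1(u)-J_1(1)u^{M'}$ is positive on $(0,1)$ and vanishes at $1$. Taking $M$ and then $M'$ large, we retain (\ref{rel}) for $\hat J$ on $[5\varepsilon,1-5\varepsilon]$, with $2\varepsilon$ in the numerator.

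Put $\xi=C_2\varepsilon\log(1/\varepsilon)$ and let $u_*$ maximize $J$ on $[\xi,1-\xi]$. Define the quantile function $\hat X(u)=X(u_*)+\int_{u_*}^udv/\hat J(v)$. For $u\in[\xi,1-\xi]$, unimodality gives $J(v)\ge J(u)$ between $u_*$ and $u$. Hence
\[
|\hat X(u)-X(u)|\le8\varepsilon\log(1/\varepsilon)/J(u).
\]
If $C_2$ is large enough, (\ref{comp}) yields $|F(\hat X(u))-u|\le\xi/2$. By (\ref{CR}),
\[
f(\hat X(u))/\hat J(u)=1+O\bigl(\xi/(u(1-u))\bigr)\qquad(\xi\le u\le1-\xi).
\]
The total variation distance equals $\int_0^1(1-f(\hat X(u))/\hat J(u))_+\,du$, which is at most $2\xi+C\xi\log(1/\xi)$.
\end{proof}

\subsection{The singular case}

We now prove Theorem \ref{main}. Put $j(t)=J(e^{-t})$, so that the right tail corresponds to $t\to0$.

\subsubsection{A Laplace representation}

Write $t=e^{-y}$. Since $j(t)=\ell_+(-\log(1-e^{-t}))$,
\[
\Omega(y):=\frac{tj'(t)}{j(t)}=\omega_+\bigl(y+O(|t|)\bigr)\frac t{e^t-1}.
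\]
Thus $\Omega$ is analytic in a half-plane and tends to $\beta$. Under condition ii), $y^\kappa(\Omega-\beta)$ has a nonzero limit in $|\arg y|\le\pi/5$. In both cases, Cauchy's estimates on discs of radius $|y|/2$ show that every derivative of $\Omega$ is $O(|y|^{-\kappa-1})$ in the strip $|\Im y|\le\pi$.

In particular, $j$ is analytic and zero-free on a sector $0<|t|\le\delta<1/2$, $|\arg t|\le3\pi/4$. Fix a positive integer $p>\beta$. From $t^p\partial^p=\prod_{r=0}^{p-1}(t\partial-r)$ we obtain, as $t\to0$ in this sector,
\begin{equation}\label{jp}
\frac{t^pj^{(p)}(t)}{j(t)}=\prod_{r=0}^{p-1}(\Omega-r)+O(|y|^{-\kappa-1})\sim A\,(-\log t)^{-\kappa},\qquad A\ne0 .
\end{equation}

Let $\Gamma$ run from $\delta e^{-3\pi i/4}$ to $\delta e^{3\pi i/4}$ along the two rays, passing to the right of $0$ on a small circle. Define the real function
\[
m(s)=\frac1{2\pi i}\int_\Gamma e^{sz}j^{(p)}(z)\,dz .
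\]
Take the radius of the circle to be $1/s$ and substitute $z=w/s$. By (\ref{jp}) and $\Omega\to\beta$, the ratio $j^{(p)}(w/s)/j^{(p)}(1/s)$ tends to $w^{\beta-p}$ and is bounded by $C|w|^C$ on the contour. Dominated convergence and Hankel's formula give
\[
\frac{s\,m(s)}{j^{(p)}(1/s)}\longrightarrow\frac1{\Gamma(p-\beta)}>0\qquad(s\to\infty).
\]
This is the contour argument of singularity analysis ({\sc Flajolet} and {\sc Odlyzko}, 1990). It shows that $m$ has constant sign for large $s$.

For $0<t<\delta$, choose the radius smaller than $t$. Then
\[
\int_{s_0}^\infty e^{-st}m(s)\,ds=\frac1{2\pi i}\int_\Gamma\frac{j^{(p)}(z)e^{s_0(z-t)}}{t-z}\,dz .
\]
Closing $\Gamma$ along $|z|=\delta$ shows that this differs from $j^{(p)}(t)$ by a function analytic in $|t|<\delta$. Put $\rho(s)=|m(s)|s^{-p}$. For every sufficiently large $s_0$ we conclude that
\begin{equation}\label{rep}
j=\pm\varphi_0+R,\qquad\varphi_0(t)=\int_{s_0}^\infty e^{-st}\rho(s)\,ds,\qquad
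\rho(s)\asymp\frac{j(1/s)}{s\,(\log s)^\kappa},
\end{equation}
with $R$ analytic at $0$. Since $j=\ell_-$, the function $R$ is tame.

Finally, $\zeta=\delta z/(2+2z)$ maps $|\arg z|<3\pi/4$ into our sector, and $z\zeta'/\zeta$ is bounded. Therefore
\[
W_0(z)=j(\zeta),\qquad W_1(z)=j(\zeta)(-\log\zeta)^{-\kappa}
\]
are weights. On $(0,1]$ they satisfy $W_0\asymp j$ and $W_1(t)\asymp j(t)(\log(2/t))^{-\kappa}$.

\subsubsection{The lower bound}

Let $\hat F$ be a $k$-term S-distribution at Kolmogorov distance $\varepsilon$ from $F$, with quantile function $\hat X$. Apply Lemma \ref{lower} to (\ref{rep}), with $W=W_1$ and $E(t)=\hat J(e^{-t})$. On the resulting interval $I$ we have $\log(2/t)\le C\sqrt k$, and so
\begin{equation}\label{far}
|\hat J(u)/J(u)-1|\ge k^{-C}q_k/\tau\qquad(u=e^{-t},\ t\in I).
\end{equation}
If $\varepsilon\ge\tau/8$ we are done, since $\tau\ge cq_k$. Otherwise (\ref{comp}) applies to $v=F(\hat X(u))$, because $|v-u|\le\varepsilon$ and $\min(u,1-u)\ge\tau/2$. It gives $|\hat X(u)-X(u)|\le C\varepsilon/j(\tau)$ for these $u$.

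Over the same range of $u$, the function $X$ increases by at least $c\eta\tau/j(\tau)$. By Cauchy's mean value theorem, at some point of this range
\[
|J(u)/\hat J(u)-1|=|\hat X'(u)/X'(u)-1|\le C\varepsilon/(\eta\tau).
\]
If the right side exceeds $1/2$, then $\varepsilon\ge c\eta\tau\ge ck^{-2}q_k$. If not, comparison with (\ref{far}) gives $\varepsilon\ge c\eta k^{-C}q_k$. This proves the lower bound. The constraint $\sum\alpha_i=0$ was not used.

\subsubsection{The upper bound}

Here $a\lesssim b$ means $a\le k^Cb$. Choose $s_0$ so large that $j(t)\ge ce^{-s_0t/4}$ for $t\ge1$. Choose an integer $p>\max(\beta,0)$, possibly larger than before, such that $V(t)=W_0(t)t^{-p}$ has $tV'/V\le-1$ on $(0,\infty)$. By (\ref{rep}), Lemma \ref{upper} applies to $d\mu=s^p\rho(s)\,ds$.

Divide each coefficient of the resulting sum by $s_i^p$, call the new sum $E_0$, and put $D=\varphi_0-E_0$. All derivatives of $D$ vanish at infinity. With $b_r(t)=j(t)t^{-r-1}$, we obtain
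\[
|D^{(r)}(t)|\lesssim q_ke^{-s_0t/4}\quad(t\ge1,\ 0\le r\le p),\qquad
|D^{(p)}(t)|\lesssim q_kb_p(t)\quad(t\le1).
\]

Each $b_r$ is monotone near $0$, because $\Omega-r-1$ eventually has constant sign. Let $r_0\le p$ be the least $r\ge0$ for which $b_r$ is nonincreasing near $0$. Up to bounded factors on $(0,1]$, $b_r$ is then nonincreasing for $r\ge r_0$ and nondecreasing for $r<r_0$.

We work on $[q_k,1]$, where $\int dt/t=O(\sqrt k)$. Since $b_{r+1}=b_r/t$, successive integrations from $1$ give $|D^{(r)}|\lesssim q_kb_r$ for $r_0\le r\le p$, and $|D^{(r)}|\lesssim q_k$ for $r<r_0$. Choose a polynomial $P$ of degree less than $r_0$ (zero if $r_0=0$) such that $D_1=D-Pe^{-s_0t}$ vanishes to order $r_0$ at $t=q_k$. Its coefficients are $\lesssim q_k$ in modulus, so $|D_1^{(r_0)}|\lesssim q_kb_{r_0}$. Integrating $r_0$ times from $q_k$ gives $|D_1|\lesssim q_kb_0$. Together with the estimate for $t\ge1$,
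\[
|D_1(t)|\lesssim\frac{q_k\,j(t)}{\min(t,1)}\qquad(t\ge q_k).
\]

On $[q_k,\log(1/q_k)]$ we have $j\ge q_k^C$. Lemma \ref{tame}, with $L$ a large multiple of $\sqrt k$, approximates $R$ there within $q_kj(t)$ using $O(\sqrt k\log k)$ terms. Adding $\pm(E_0+Pe^{-s_0t})$ gives (\ref{rel}) with $\varepsilon=k^Cq_k$ and $k+O(\sqrt k\log k)$ terms. Removing $O(\sqrt k\log k)$ from $k$ changes $q_k$ by at most a power of $k$. Lemma \ref{transfer} now completes the proof of Theorem \ref{main}.

\subsection{The analytic case}

If $J$ is analytic at $u=1$, then $j$ itself is tame. Lemma \ref{tame} approximates $J$ within $e^{-L}$ on $[e^{-L},1]$ by $O(L\log L)$ powers. Since $J(u)\ge c(u(1-u))^C$, condition (\ref{rel}) holds with $\varepsilon=e^{-cL}$ for a small $c$. Taking $L$ to be a small multiple of $k/\log k$ and applying Lemma \ref{transfer} proves Theorem \ref{analytic}.

\section{Applications}

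\subsection{Approximation of classical distributions}

Location and scale do not affect $K_k$ or $T_k$. Every tail that we need is of one of two kinds.

\subsubsection{Case I: power tails}

Suppose that, in a coordinate $z\to0^+$, the tail probability is $z^bA_1(z)$ and the density $f$ is $z^dA_2(z)$. Here $b>0$, and $A_1,A_2$ are analytic and positive at $0$. The inverse function theorem gives
\begin{equation}\label{power}
\ell(y)=e^{-yd/b}H(e^{-y/b}),
\end{equation}
with $H$ analytic and positive at $0$. Hence $\omega\to d/b$ uniformly as $\Re y\to\infty$.

With $z$ the distance to the endpoint and $d=b-1$, this covers both beta tails and the left gamma and $F$ tails. With $z=x^a$ it covers the left tail of the Weibull distribution of shape $a$. With $z=1/|x|$ and $d=b+1$ it covers both tails of $t_\nu$ ($b=\nu$), and the right tails of $F_{\nu',\nu}$ and the inverse $\chi^2_\nu$ ($b=\nu/2$).

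\subsubsection{Case II: tails of gamma type}

Suppose that, in a coordinate $z\to\infty$, the tail probability is proportional to the incomplete gamma function $\Gamma(b,z)$, and $f$ is proportional to $z^d\exp(-z+v\sqrt z)$. In $|\arg z|\le3\pi/4$ we have the standard expansion
\[
\Gamma(b,z)=z^{b-1}e^{-z}A(z),\qquad A(z)=1+\frac{b-1}z+\frac{(b-1)(b-2)}{z^2}+O(|z|^{-3}).
\]
Thus $y=z+O(\log|z|)$ and $dy/dz=1/A(z)$. For large $\Re y$, Rouch\'e's theorem on $|z-y|\le|y|/2$ gives a unique analytic inverse $z(y)\sim y$. Consequently
\[
\omega=\Bigl(1-\frac v{2\sqrt z}-\frac dz\Bigr)A(z)\longrightarrow1 .
\]
For the right tails we find:
\begin{center}
\begin{tabular}{lccccc}
Distribution & $z$ & $b$ & $d$ & $v$ & leading term of $\omega_+-1$\\ \hline
normal & $x^2/2$ & $1/2$ & $0$ & $0$ & $-1/(2y)$\\
lognormal & $(\log x)^2/(2\sigma^2)$ & $1/2$ & $0$ & $-\sigma\sqrt2$ & $\sigma/\sqrt{2y}$\\
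gamma, shape $a$ & $x$ & $a$ & $a-1$ & $0$ & $(1-a)/y^2$\\
Weibull, shape $a$ & $x^a$ & $1$ & $1-1/a$ & $0$ & $(1-a)/(ay)$
\end{tabular}
\end{center}
The left tails of the normal, lognormal and inverse $\chi^2$ distributions are also of this kind, the last with $z=1/(2x)$. We obtain the following classification.

\begin{corollary}\label{list}
Both $K_k(F)$ and $T_k(F)$ equal $\exp(-\pi\sqrt{2k}+O(\log k))$ when $F$ is:
\begin{itemize}
\item normal or lognormal;
\item gamma (including $\chi^2$) or Weibull, with shape different from $1$;
\item $t_\nu$, with $1/\nu$ not an integer;
\item $F_{\nu',\nu}$ or inverse $\chi^2_\nu$, with $2/\nu$ not an integer;
\item beta$(a,b)$, with $\max(a,b)\ge1$ and $b\ne1$.
\end{itemize}
For the remaining unimodal members of these families, $T_k(F)\le\exp(-ck/\log k)$.
\end{corollary}

For the last assertion, the exponential distribution has $J(u)=1-u$. In the other cases $1/b$ and $d/b$ are nonnegative integers in (\ref{power}), so $J$ is analytic at $1$ and Theorem \ref{analytic} applies.

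The orientation of the variable can matter greatly. If $Z$ is standard normal, the distribution of $|Z|$ falls under Theorem \ref{main}, while that of $-|Z|$ falls under Theorem \ref{analytic}.

\subsection{A two-sided model that removes the barrier}

Reflection is of no help for the normal distribution itself, but the two orientations can be combined. Call a distribution {\em two-sided with $k$ terms} if its density-quantile function is positive on $(0,1)$ and has the form
\[
\sum_{i=1}^{k_1}\alpha_iu^{g_i}+\sum_{i=1}^{k_2}\alpha_i'(1-u)^{h_i},\qquad k_1+k_2=k .
\]

\begin{theorem}\label{two}
Every regular $F$ is within $\exp(-ck/\log k)$, in total variation, of a two-sided distribution with $k$ terms.
\end{theorem}

\begin{proof}
For small $d>0$, let
\[
H(u)=\frac1{2\pi i}\int_{1/2-id}^{1/2+id}\frac{J(z)}{z-u}\,dz .
\]
This function is analytic off the segment, and its value on the left side of the segment exceeds that on the right by $J$. Define $J_+=H$ for $u<1/2$ and $J_+=H+J$ for $u>1/2$, and put $J_-=J-J_+$. Then $J_+$ is analytic near $[0,1)$ and $J_-$ is analytic near $(0,1]$. For large $\Re t$,
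\[
J_-(e^{-t})=\ell_-(t)-H(e^{-t}),\qquad J_+(1-e^{-t})=\ell_+(t)+H(1-e^{-t}),
\]
so both functions of $t$ are tame. By Lemma \ref{tame}, $O(L\log L)$ powers of $u$ and $1-u$ approximate $J$ within $2e^{-L}$ on $[e^{-L},1-e^{-L}]$.

The proof of Lemma \ref{transfer} applies to such sums if positivity is enforced by adding $(4\varepsilon/u)^M+(4\varepsilon/(1-u))^M$. We conclude as in Section 2.4.
\end{proof}

\subsection{Short quantile series and random number generation}

Let $F$ now be an ordinary S-distribution (\ref{sd}). If (\ref{series}) is replaced by a finite sum $P(u)=\sum_{i=1}^kc_iu^{s_i}$, its error on the probability scale is
\[
e(P)=\sup_{0<u<1}|F(P(u))-u| .
\]
For increasing $P$ and uniform $U$, this is the Kolmogorov distance between $F$ and the distribution of $P(U)$. Put $x(t)=X(e^{-t})$. Then
\begin{equation}\label{xprime}
-x'(t)=\frac{e^{-\lambda t}}{\alpha(1-e^{-\gamma t})}=\frac1\alpha\sum_{n\ge0}e^{-(\lambda+n\gamma)t},
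\end{equation}
so $x(t)+(\alpha\gamma)^{-1}\log t$ is analytic at $0$. The series (\ref{series}) truncated after $k$ terms never exceeds $(\alpha\gamma)^{-1}\log k+O(1)$, and hence has error at least $c/k$. Lemmas \ref{lower} and \ref{upper} give the best that can be done instead. This application is close to the known results for powers of $t$.

\begin{corollary}
For each S-distribution, the infimum of $e(P)$ over all $k$-term sums $P$ with real coefficients and exponents is $\exp(-\pi\sqrt{2k}+O(\log k))$. This rate is achieved by increasing $P$.
\end{corollary}

\begin{proof}
The function $J(u)=\alpha(u^g-u^h)$ satisfies (\ref{CR}) and (\ref{comp}).

For the lower bound, $x(t)-(\alpha\gamma)^{-1}\int_1^\infty e^{-st}ds/s$ is analytic at $0$. Lemma \ref{lower} with $W=1$ gives $t\in[cq_k,1/2]$ with $|x(t)-P(e^{-t})|\ge k^{-C}q_k/t$. Either $e(P)\ge t/8$, or (\ref{comp}) bounds this difference by $Ce(P)/t$. Both cases give the lower bound.

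For the upper bound, apply Lemma \ref{upper} with $V=1/t$ to the terms of (\ref{xprime}) whose exponents are at least $s_0=4|g|+1$. Keep the finitely many other terms. Integrate so that the error vanishes as $t\to\infty$. This gives an increasing $P$ with $k+O(1)$ terms and
\[
|P(u)-X(u)|\le k^Cq_k\,t^{-1}e^{-s_0t/4}\le\varepsilon X'(u),\qquad\varepsilon=k^{C'}q_k,
\]
because $X'(u)\ge e^{gt}/(\alpha\gamma t)$. By (\ref{comp}), $|F(P(u))-u|\le C\varepsilon$ on $[2C\varepsilon,1-2C\varepsilon]$. If a term $\log u$ occurs, replace it by $(u^s-1)/s$ with $s>0$ small. This preserves monotonicity and, up to a factor $2$, the last estimate. Monotonicity then gives $e(P)=O(\varepsilon)$.
\end{proof}

\section{Discussion}

For the distributions listed in Corollary \ref{list}, adding power-law terms to the S-distribution reduces the error at one common rate, and no choice of exponents can improve it by more than a power of $k$. In particular, keeping the approximation error below the sampling scale $n^{-1/2}$ of $n$ observations takes $(1+o(1))(\log n)^2/(8\pi^2)$ terms.

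The leading cost comes entirely from the right tail. Every power of $u$ is analytic at $u=1$, so a singularity there must be reproduced scale by scale. Powers of $1-u$ remove this difficulty, and Theorem \ref{two} reduces the number of terms to nearly its square root.

The results are asymptotic and give no numerical bound for $k=2$. The power of $k$ in Theorem \ref{main} is not determined, and Theorems \ref{analytic} and \ref{two} are upper bounds only. The approximants constructed here need not be unimodal, and their coefficients and exponents may be large. Stable procedures for fitting them to data remain to be developed.

\bigskip
\noindent{\bf References}

\medskip\noindent{\sc Aksenov, S. V.} and {\sc Savageau, M. A.}, 2001: Statistical inference and modeling with the S distribution. arXiv:physics/0112046.

\medskip\noindent{\sc Braess, D.} and {\sc Hackbusch, W.}, 2005: Approximation of $1/x$ by exponential sums in $[1,\infty)$. {\em IMA J. Numer. Anal.} {\bf 25}:685--697.

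\medskip\noindent{\sc Braess, D.} and {\sc Hackbusch, W.}, 2009: On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In {\em Multiscale, Nonlinear and Adaptive Approximation}. Springer, Berlin, 39--74.

\medskip\noindent{\sc Cs\"org\H{o}, M.} and {\sc R\'ev\'esz, P.}, 1978: Strong approximations of the quantile process. {\em Ann. Statist.} {\bf 6}:882--894.

\medskip\noindent{\sc Flajolet, P.} and {\sc Odlyzko, A.}, 1990: Singularity analysis of generating functions. {\em SIAM J. Discrete Math.} {\bf 3}:216--240.

\medskip\noindent{\sc Ganelius, T.}, 1976: Rational approximation in the complex plane and on the line. {\em Ann. Acad. Sci. Fenn. Ser. A I Math.} {\bf 2}:129--145.

\medskip\noindent{\sc Hern\'andez-Bermejo, B.} and {\sc Sorribas, A.}, 2001: Analytical quantile solution for the S-distribution, random number generation and statistical data modeling. {\em Biom. J.} {\bf 43}; arXiv:1910.05087.

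\medskip\noindent{\sc Kammler, D. W.}, 1976: Chebyshev approximation of completely monotonic functions by sums of exponentials. {\em SIAM J. Numer. Anal.} {\bf 13}:761--774.

\medskip\noindent{\sc Karlin, S.} and {\sc Studden, W. J.}, 1966: {\em Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.

\medskip\noindent{\sc Mui\~no, J. M., Voit, E. O.} and {\sc Sorribas, A.}, 2006: GS-distributions: a new family of distributions for continuous unimodal variables. {\em Comput. Statist. Data Anal.} {\bf 50}:2769--2798.

\medskip\noindent{\sc Newman, D. J.}, 1964: Rational approximation to $|x|$. {\em Michigan Math. J.} {\bf 11}:11--14.

\medskip\noindent{\sc Parzen, E.}, 1979: Nonparametric statistical data modeling. {\em J. Amer. Statist. Assoc.} {\bf 74}:105--121.

\medskip\noindent{\sc Savageau, M. A.}, 1982: A suprasystem of probability distributions. {\em Biom. J.} {\bf 24}:323--330.

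\medskip\noindent{\em Sharp Gaussian approximation on the line}, 2026: Preprint, arXiv:2612.31705, Section 3.

\medskip\noindent{\sc Voit, E. O.}, 1992: The S-distribution: a tool for approximation and classification of univariate, unimodal probability distributions. {\em Biom. J.} {\bf 34}:855--878.

\end{document}
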